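# Sample Complexity of Simulating the Invariant Distribution of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many data points an arbitrary algorithm must read, in expectation, to produce one draw from the invariant distribution of constant-stepsize stochastic gradient descent (SGD) on least squares. Let $\lambda<0$ be the top Lyapunov exponent of SGD, and let the labels be bounded with a noise floor $\tau\ge0$. For bounded inputs in general position, we prove that the minimax cost of Wasserstein accuracy $\varepsilon$ is
$$\frac1{|\lambda|}\log\frac1{\max(\varepsilon,\tau)}+o\Big(\log\frac1\varepsilon\Big).$$
Without a noise floor, no method improves on the Lyapunov rate of SGD. With any fixed noise floor, every geometric rate can be beaten, by a coupling that randomizes the order of the data. Non-asymptotically, in fixed dimension and for bounded kurtosis, the cost $\kappa\log(1/\varepsilon)$ of SGD drops to $O(\kappa\log(\kappa/\tau)+\log(1/\varepsilon))$, where $\kappa$ is its relaxation time. Under Gaussian label noise we give an exact simulator that reads $(2+o(1))\kappa$ points for small stepsizes, and we show that the constant 2 is optimal.

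## 1 Introduction

With a constant stepsize, SGD is a Markov chain that turns a data stream into draws from an invariant distribution [9]. One may then ask whether another algorithm produces the same draws from less data. We study this question for least squares,
$$f(w)=\mathbb E f_z(w),\qquad f_z(w)=\tfrac12(y-w^\top x)^2,\qquad z=(x,y)\sim P,$$
where $P$ is unknown. Throughout, $x\in\mathbb R^d$ satisfies $\|x\|\le1$, the matrix $S=\mathbb E\,xx^\top$ has smallest eigenvalue $\mu>0$, and the stepsize is $\gamma\in(0,1/2]$.

**Mixing of SGD.** One step of SGD applies the random map
$$\phi_z(w)=(I-\gamma xx^\top)w+\gamma yx.$$
The chain has an invariant distribution $\pi_\gamma=\pi_\gamma(P)$ and relaxation time $\kappa=1/(\gamma\mu)$. If $w_*$ minimizes $f$, the mean error after $n$ steps is $(I-\gamma S)^n(w_0-w_*)$. So from a generic start, SGD needs of order $\kappa\log(1/\varepsilon)$ data points to come within $\varepsilon$ of $\pi_\gamma$.

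**Momentum as a simulator.** Zhang, Daneshmand and Hofmann [25] consider stochastic accelerated gradient descent (SAGD),
$$w_{n+1}=w_n+\beta(w_n-w_{n-1})-\gamma\nabla f_{z_n}\big(w_n+\alpha(w_n-w_{n-1})\big).$$
They state that it simulates the same distribution $\pi_\gamma$, and in two examples they report a relaxation time of order $\sqrt\kappa$. The two invariant distributions in fact differ (Section 4). The question behind their proposal remains:

<p align="center"><i>How much data does it take to simulate π<sub>γ</sub>, if any algorithm is allowed?</i></p>

**The cost of simulation.** SGD spends data to forget its starting point, until the remaining uncertainty is below $\varepsilon$. We show that every algorithm must pay for forgetting down to scale $\max(\varepsilon,\tau)$, where $\tau$ is the noise floor of the labels, and that further accuracy is almost free.

If the noise density were known, the second claim would be a familiar one, since noise lets nearby trajectories coalesce. Here the density is unknown and may depend arbitrarily on $x$. Our simulator uses instead a source of randomness whose law it knows exactly: the arrangement of the data that it has already read.

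## 2 Related Works

Wasserstein convergence of SGD to $\pi_\gamma$ is established in [9]. Convergence of momentum methods to their own invariant distributions is studied in [5, 24, 25], and their stationary covariance in [14, 24]. These works analyze given recursions. They do not bound the cost of reaching a prescribed distribution by arbitrary means.

Exact simulation of a chain with unknown transitions goes back to [1, 18]. The closest general result that we know is that of Lee, Doucet and Łatuszyński [17]. It needs uniform ergodicity and a singleton atom, either natural or artificially constructed, and neither is available here. The distribution $\pi_\gamma$ is a matrix perpetuity. Exact samplers for scalar perpetuities [3, 11] use the known law of the innovations.

Sampling with stochastic gradients is studied in [6, 7]. There the target is a Gibbs density, which is determined by the mean gradient, whereas $\pi_\gamma$ depends on the whole law of the gradient noise. To our knowledge, the minimax cost of simulating $\pi_\gamma$ has not been considered before.

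We borrow several tools. Backward iteration and coupling from the past are from [8, 20, 21], and Lemma 4 is a form of the series method [10]. The second-moment argument of Section 6 is in the spirit of equidistribution proofs for random subset sums [15]. Our main lower bound adapts an observation from Bernoulli factories [16]: an algorithm cannot react to a rare event that it has not seen. Section 8 uses Gaussian sufficiency, as in sample amplification [2], and a two-point form of the sequential Cramér–Rao bound [23].

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$, and $W_2$ for the Wasserstein-2 distance. The letter $C\ge1$ denotes constants that depend only on $d$. We always take $0<\varepsilon<1$.

A *simulator* reads i.i.d. points $z_1,z_2,\dots\sim P$ and may use private randomness. It stops at a stopping time $N$ and outputs a vector. It has *accuracy* $\varepsilon$ at $P$ if the law of its output is within $W_2$-distance $\varepsilon$ of $\pi_\gamma(P)$. Its *cost* is $\mathbb EN$.

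**Products of random matrices.** Put $A_k=I-\gamma x_kx_k^\top$ and $M_n=A_1\cdots A_n$, with $M_0=I$. Note that $\frac12I\preceq A_k\preceq I$. The backward iterates are
$$X_n=\phi_{z_1}\circ\cdots\circ\phi_{z_n}(0)=\gamma\sum_{k\le n}y_kM_{k-1}x_k.$$

**Lemma 1.** *We have $\mathbb E\|M_n\|_F^2\le d(1-1/\kappa)^n$. If $\|y\|_2<\infty$, then $X_n$ converges to a limit $X\sim\pi_\gamma$, and for all $n\ge0$,*
$$\|X-X_n\|_2\le\kappa e^{-n/(2\kappa)}\|y\|_2.$$

*Proof.* For fixed $v$,
$$\mathbb E\|A_kv\|^2=\|v\|^2-\gamma\,\mathbb E\big[(2-\gamma\|x\|^2)(x^\top v)^2\big]\le\Big(1-\frac{2-\gamma}\kappa\Big)\|v\|^2.\tag{1}$$
Hence $\mathbb E\|M_nv\|^2\le(1-1/\kappa)^n\|v\|^2$. Sum the $L^2$ norms of the terms of the series, using $\gamma\sum_{k\ge0}(1-1/\kappa)^{k/2}\le\kappa$. The law of $X$ is invariant because $X=\phi_{z_1}(X')$, where $X'$ is a copy of $X$ independent of $z_1$. ∎

**Lemma 2** (Furstenberg–Kesten [12], Furstenberg–Kifer [13]). *There is a constant $\lambda$ such that $n^{-1}\log\|M_n\|\to\lambda$ almost surely. There is also a deterministic proper subspace $\mathcal V\subset\mathbb R^d$ such that, for each $v\notin\mathcal V$, almost surely $n^{-1}\log\|M_n^\top v\|\to\lambda$.*

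These results hold for any i.i.d. invertible matrices with $\log\|A^{\pm1}\|$ integrable. By (1), $\lambda\le-(1-\gamma/2)/\kappa$. We measure the time needed to contract by a factor $a\ge1$ by
$$\Lambda(a)=\sum_{j\ge0}\mathbb E\min(1,a\|M_j\|).$$

**Lemma 3.** *We have $\Lambda(a)\le1+2\kappa(1+\log(a\sqrt d))$. As $a\to\infty$, $\Lambda(a)\le(1+o(1))\log a/|\lambda|$.*

*Proof.* The $j$-th term is at most $\min(1,a\sqrt d\,e^{-j/(2\kappa)})$, and comparison with an integral gives the first bound. For the second, fix $\eta>0$ and let $j_1=\lceil(1+\eta)\log a/|\lambda|\rceil$. The terms decrease in $j$, and the term $j_1$ tends to zero by Lemma 2. So the terms with $j_1\le j\le2\kappa\log a$ contribute $o(\log a)$. The terms with $j>2\kappa\log a$ contribute $O(1)$. ∎

**Sampling from a density that is revealed gradually.**

**Lemma 4.** *Let $0=q_{-1}\le q_0\le q_1\le\cdots$ be functions on $\mathbb R^d$, where $q_j$ is known after reading $j$ further data points. Suppose that they converge to a probability density $q$. Then one can read $J$ further points and output a vector whose density, given the entire stream, is $q$, with*
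$$\mathbb EJ=\sum_{j\ge0}\mathbb E\Big[1-\int q_j\Big].$$

*Proof.* Draw $U$ uniformly from $(0,1)$ and stop at $J=\min\{j:\int q_j\ge U\}$. Sample from the density proportional to $q_J-q_{J-1}$. Given the stream, $J=j$ has probability $\int(q_j-q_{j-1})$, and both claims follow. ∎

**Data distribution.**

**Assumption 1** (Noise floor $\tau\in[0,1/4]$). The labels satisfy $|y|\le1$, and almost surely, for all real $u$,
$$\big|\mathbb E[e^{iuy}\mid x]\big|\le\psi(u):=(1+\tau^2u^2)^{-1/2}.$$

For $\tau=0$ this only asks for bounded labels. The bound on the characteristic function holds whenever $y$ is an arbitrary variable plus independent uniform noise of variance $\tau^2$, since $(\sin a/a)^2\le(1+a^2/3)^{-1}$. No linear model is assumed.

Fix the law of $x$, and let $\mathcal C_\tau$ be the set of all $P$ with this input law that satisfy Assumption 1. Define
$$N^*(\varepsilon,\tau)=\inf\sup_{P\in\mathcal C_\tau}\mathbb E_PN,$$
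where the infimum is over simulators that have accuracy $\varepsilon$ on all of $\mathcal C_\tau$.

**Assumption 2** (General position). $\mathbb P(v^\top x=0)=0$ for every $v\ne0$.

Assumption 2 is used only where it is mentioned.

## 4 Invariant distribution

We first record that SAGD does not simulate $\pi_\gamma$. The computation is standard; compare [14, 24].

**Lemma 5.** *Fix $\gamma$, $\alpha\ge0$ and $\beta\in(0,1)$. Let $d=1$, let $x=\pm\sqrt\mu$, and let $y$ be an independent uniform sign. As $\mu\to0$, the ratio of the stationary variances of SAGD and SGD tends to $1/(1-\beta)$.*

*Proof.* SAGD is the autoregression $w_{n+1}=aw_n+bw_{n-1}+\gamma x_ny_n$, with $a=1+\beta-(1+\alpha)\gamma\mu$ and $b=\alpha\gamma\mu-\beta$. It is stable for small $\mu$. The Yule–Walker equations give the variance
$$\frac{\gamma^2\mu(1-b)}{(1+b)((1-b)^2-a^2)}=\frac{\gamma(1+\beta-\alpha\gamma\mu)}{(1-\beta+\alpha\gamma\mu)(2+2\beta-(1+2\alpha)\gamma\mu)}.$$
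SGD is the case $\alpha=\beta=0$. ∎

Thus Lemma 4 of [25] does not hold. Its proof starts from $w_0=w_1\sim\pi_\gamma$ and checks that $w_2\sim\pi_\gamma$, but the joint law of consecutive iterates is not preserved. This is a separate matter from the contraction of two coupled SAGD trajectories, which [25] also studies.

## 5 Sample complexity analysis

**The minimax rate.** Our main result determines the cost to first order.

**Theorem 6.** *Fix $\gamma$ and the input law, and let $\varepsilon\to0$.*

*(a) Without further assumptions,*
$$N^*(\varepsilon,0)=(1+o(1))\frac{\log(1/\varepsilon)}{|\lambda|}.$$

*(b) Under Assumption 2, uniformly in $\tau\in[0,1/4]$,*
$$N^*(\varepsilon,\tau)=\frac1{|\lambda|}\log\frac1{\max(\varepsilon,\tau)}+o\Big(\log\frac1\varepsilon\Big).$$

Section 9 gives the proof. Part (a) shows that the Lyapunov exponent of SGD limits all algorithms, including those that know the input law and have unbounded memory. Part (b) gives $N^*(\varepsilon,\tau)=o(\log(1/\varepsilon))$ for each fixed $\tau>0$, so the error then decays faster than geometrically in the cost.

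**A non-asymptotic bound.** The next theorem makes the dependence on $\kappa$ explicit. It allows discrete inputs.

**Theorem 7.** *Suppose that $\mathbb E(v^\top x)^4\le K(v^\top Sv)^2$ for all $v$. There is a simulator, depending only on $d,\gamma,\mu,K,\varepsilon$, that has accuracy $\varepsilon$ whenever $|y|\le1$. If Assumption 1 holds with $\tau>0$, its cost satisfies*
$$\mathbb EN\le C\Big(\kappa\log\frac\kappa\tau+K\log\frac\kappa\varepsilon\Big).$$

The coefficient of $\log(1/\varepsilon)$ depends on neither the stepsize nor the condition number. The simulator does not need to know $\tau$ or the input law.

## 6 Fourier analysis and parameter tuning

**Arrangements.** Split $Gm$ data points into $m$ blocks of size $G$. An *arrangement* $\sigma$ turns them into a list, block after block, by one of two rules.

- *Selection:* keep one point of each block. There are $G^m$ arrangements.
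- *Reordering:* keep all points of each block, in any order. There are $(G!)^m$ arrangements.

Let $\Phi_\sigma(w)=M_\sigma w+b_\sigma$ be the composition of the maps $\phi_z$ along the list, with the first map outermost. The matrix $M_\sigma$ depends only on the inputs and has norm at most one. We write $\operatorname{avg}_\sigma$ for the uniform average over arrangements.

**The simulator.** Fix a smooth probability density $g$ supported in the unit ball, and set
$$h=\varepsilon/2,\qquad g_h=h^{-d}g(\cdot/h),\qquad n=\lceil2\kappa\log(2\kappa/\varepsilon)\rceil.$$
If $Gm\ge n$, output $X_n$. Otherwise proceed as follows.

1. Read the $m$ blocks, and define $q(w,v)=\operatorname{avg}_\sigma g_h(v-\Phi_\sigma(w))$.
2. Let $X'_j,M'_j$ be the backward iterates and matrix products of the rest of the stream. For $0\le j\le n$, let $B_j$ be the closed ball with center $X'_j$ and radius $\gamma(n-j)\|M'_j\|$.
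3. Apply Lemma 4 to $q_j(v)=\min_{w\in B_j}q(w,v)$, with $q_j=q_n$ for $j>n$.

The balls are nested, because $\|X'_{j+1}-X'_j\|\le\gamma\|M'_j\|$ and $\|M'_{j+1}\|\le\|M'_j\|$. Also $B_n=\{X'_n\}$. So $q_j$ increases to $q(X'_n,\cdot)$.

For each fixed $\sigma$ the list is i.i.d. Hence the output has the law of $X_{n'}$, for some $n'\ge n$, convolved with $g_h$. By Lemma 1, the accuracy is $\varepsilon$ whenever $|y|\le1$.

**The cost.** The kernel $g_h$ alone would let the simulator stop when $B_j$ has radius about $h$. It stops much earlier if the points $\Phi_\sigma(w)$ are evenly spread at small scales. The following condition expresses this.

We say that a rule is *$(T_0,s,\vartheta)$-spreading* if
$$\mathbb E\big|\operatorname{avg}_\sigma c_\sigma e^{it^\top b_\sigma}\big|^2\le(T_0/\|t\|)^s+\vartheta^m\tag{2}$$
for all $m$, all $\|t\|\ge T_0$, and all complex coefficients $|c_\sigma|\le1$ that are functions of the inputs.

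**Lemma 8.** *Let a rule be $(T_0,s,\vartheta)$-spreading, with $T_0\ge1$, $s\ge8d$ and $0<\vartheta<1$. Take*
$$m=\Big\lceil\frac{6d\log(n/h)}{\log(1/\vartheta)}\Big\rceil,\qquad\eta=\frac{4d}{s-4d}.$$
*Then $\mathbb EN\le Gm+\Lambda\big(C(n^2T_0)^{1+\eta}\big)+C$.*

**Lemma 9** (Selection). *Under the hypotheses of Theorem 7 with $\tau>0$, selection with $G=\lceil2(1-\gamma)^{-8d}\rceil$ is $\big(2G\kappa/\tau,\ 8d,\ 1-\frac1{12K}\big)$-spreading.*

**Lemma 10** (Reordering). *Suppose that Assumptions 1 and 2 hold with $\tau>0$, and let $G\ge3$. Then reordering is $(c_G/\tau,\ s_G,\ 2/G!)$-spreading, where $s_G=G^{-1}\log_2(G!/2)$ and $c_G\ge1$ depends only on $G$, $\gamma$ and the input law.*

These lemmas are proved in Sections 11.1–11.3. Selection gives explicit constants. Reordering gives the sharp asymptotics, because $s_G\to\infty$.

*Proof of Theorem 7.* Combine Lemmas 8 and 9, so that $\eta=1$ and $G\le2^{8d+1}$. Put $L=\log(2\kappa/\varepsilon)$. Then $n\le3\kappa L$ and $Gm\le CKL$. By Lemma 3, the other terms in Lemma 8 are at most $C\kappa(\log(\kappa/\tau)+\log L)$. Finally, $\kappa\log L\le\kappa\log\kappa+L$. ∎

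## 7 Examples

**Example 11** (Inputs on the axes). Suppose that $x$ always lies on a coordinate axis. The matrices $A_k$ are diagonal, so
$$\lambda=\max_i\mathbb E\log\big(1-\gamma(e_i^\top x)^2\big)\ge-\frac{\gamma\mu}{1-\gamma}.$$
Together with (1), this gives
$$(1-\gamma)\kappa\le\lim_{\varepsilon\to0}\frac{N^*(\varepsilon,0)}{\log(1/\varepsilon)}\le\frac\kappa{1-\gamma/2}.$$
In particular, no algorithm simulates $\pi_\gamma$ at cost $O(\sqrt\kappa\log(1/\varepsilon))$ for all bounded labels.

**Example 12** (Uniform–Rademacher inputs). As in [25], let $x\in\mathbb R^2$ have a Rademacher coordinate and a centered uniform coordinate. Take them independent, and scale them so that $\|x\|\le1$. Assumption 2 holds, and one can take $K=3$. With a noise floor $\tau>0$, the cost is therefore
$$O\big(\kappa\log(\kappa/\tau)+\log(1/\varepsilon)\big)$$
with an absolute constant. This is smaller than $\sqrt\kappa\log(1/\varepsilon)$ when $\kappa$ is large and $\log(1/\varepsilon)\gg\sqrt\kappa\log(\kappa/\tau)$.

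## 8 Applications in well-specified least-squares

In the Gaussian linear model, the dependence on $\varepsilon$ and the factor $\log\kappa$ both disappear.

**Theorem 13.** *Let $y=w_*^\top x+\tau\xi$, where $\tau>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$.*

*(a) Suppose that $d\gamma\le1/4$. There is a simulator, depending only on $d$ and $\gamma$, whose output has law exactly $\pi_\gamma$ and whose cost satisfies*
$$\mathbb EN\le\big(2+10\sqrt{d\gamma}\big)\kappa.$$

*(b) Every simulator that has accuracy $\varepsilon$ for all $w_*$, even one that knows $\tau$ and the input law, satisfies*
$$\sup_{w_*}\mathbb EN\ge(2-\gamma)\kappa\Big(1-8\Big(\frac{\varepsilon^2}{\gamma\tau^2}\Big)^{1/3}\Big).$$
*In particular, exact simulation costs at least $(2-\gamma)\kappa$.*

The simulator computes a least-squares estimate that is slightly more concentrated than $\pi_\gamma$, and then adds the missing noise. The proof is in Section 11.5.

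## 9 Proof outline for Theorem 6

**A lower bound from rare labels.** A rare large label changes $\pi_\gamma$ until SGD has forgotten it. A simulator must read enough data to meet such labels equally often. Section 11.4 turns this into the following bound.

**Lemma 14.** *For every input law, as $\delta=\max(\varepsilon,\tau)\to0$,*
$$N^*(\varepsilon,\tau)\ge(1-o(1))\log(1/\delta)/|\lambda|.$$

This gives the lower bounds in (a) and (b). For uniformity in (b), note that $\log(1/\delta)\le\log(1/\varepsilon)$, and that $\log(1/\delta)$ is bounded when $\delta$ stays away from zero.

**The upper bound for $\tau\le\varepsilon$.** Stop at the first $N$ with $\|M_N\|\le\varepsilon/\kappa$, and output $X_N$. Then $X-X_N=M_NX'$, where $X'\sim\pi_\gamma$ is independent of $M_N$. Since $\|X'\|_2\le\kappa$, the accuracy is $\varepsilon$. The cost is at most $\Lambda(\kappa/\varepsilon)$, and Lemma 3 applies. This proves (a), and it proves (b) for $\tau\le\varepsilon$.

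**The upper bound for $\tau>\varepsilon$.** Fix $G$ with $s_G\ge8d$, and combine Lemmas 8 and 10. We have $\log n=O(\log\log(1/\varepsilon))$ and $Gm\le G+6d\log_2(n/h)/s_G$. Lemma 3 then gives, uniformly in $\tau>\varepsilon$,
$$N^*(\varepsilon,\tau)\le\frac{\log(1/\tau)}{|\lambda|}+\Big(\frac{4d}{(s_G-4d)|\lambda|}+\frac{6d}{s_G\log2}+o(1)\Big)\log\frac1\varepsilon.$$
Let $\varepsilon\to0$ and then $G\to\infty$. ∎

## 10 Discussions

The data needed to simulate $\pi_\gamma$ is governed by the Lyapunov exponent of SGD down to the noise floor, and finer accuracy has a cost of lower order.

Our upper bounds count expected data points. They do not give a mixing rate under a fixed budget. The simulator of Section 6 is also expensive to run: it averages over a number of arrangements that is polynomial in $\kappa/\varepsilon$, with a degree that grows with $d$. We have not optimized the dependence of the constants on $d$, which is at least exponential in our proofs.

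Two questions remain open: (i) whether $N^*(\varepsilon,\tau)$ stays bounded as $\varepsilon\to0$ for fixed $\tau>0$, as it does in the Gaussian model, and (ii) whether the bound of Theorem 7 can be attained with a deterministic $N$.

## 11 Supplementary

### 11.1 Proof of Lemma 8

If $Gm\ge n$ there is nothing to prove, so assume $Gm<n$. For $w\in B_0$ we have $\|\Phi_\sigma(w)\|\le\gamma n+\gamma Gm\le n$. Thus $q(w,\cdot)$ is supported in $\{\|v\|\le2n\}$, and
$$1-\int q_j=\int_{\|v\|\le2n}\ \sup_{w\in B_j}\big(q(X'_j,v)-q(w,v)\big)\,dv.\tag{3}$$

Fix a real Schwartz function $\chi$ whose Fourier transform satisfies $0\le\hat\chi\le1$ and equals one on the unit ball. Set
$$T=T_0(n^2T_0)^\eta,\qquad k=g_h*\big(T^d\chi(T\,\cdot)\big).$$
Split $q=q^{\rm lo}+q^{\rm hi}$, where $q^{\rm lo}(w,v)=\operatorname{avg}_\sigma k(v-\Phi_\sigma(w))$.

**Low frequencies.** For $r\le1$, we have $\int\sup_{\|u\|\le r}|\chi(v+u)-\chi(v)|\,dv\le Cr$. After rescaling and convolving with a probability density, the same integral for $k$ is at most $CTr$ whenever $Tr\le1$.

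Each $\Phi_\sigma$ is 1-Lipschitz, and $B_j$ has radius at most $r=n\|M'_j\|$. So $q^{\rm lo}$ contributes at most $CTr$ to (3) when $Tr\le1$. Since (3) never exceeds one, in all cases
$$1-\int q_j\le\min\big(1,CnT\|M'_j\|\big)+Cn^dZ,\qquad Z=\sup_{w\in B_0,\ v\in\mathbb R^d}|q^{\rm hi}(w,v)|.\tag{4}$$

**High frequencies.** Put $F_t(w)=\operatorname{avg}_\sigma e^{it^\top\Phi_\sigma(w)}$ and $Q=[-n/2,n/2]^d\supset B_0$. Fourier inversion gives
$$Z\le\int_{\|t\|\ge T}|\hat g(ht)|\,\sup_Q|F_t|\,dt.$$
On an interval of length $n$, a smooth function satisfies $\sup|F|\le n^{-1}\int|F|+\int|F'|$. Applying this in each coordinate yields
$$\sup_Q|F_t|\le\sum_{I\subset\{1,\dots,d\}}n^{|I|-d}\int_Q|\partial_IF_t(w)|\,dw.$$
For fixed $w$,
$$\partial_IF_t(w)=\|t\|^{|I|}\operatorname{avg}_\sigma c_\sigma e^{it^\top b_\sigma},\qquad c_\sigma=e^{it^\top M_\sigma w}\prod_{l\in I}\frac{i\,(M_\sigma^\top t)_l}{\|t\|}.$$
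These coefficients depend only on the inputs and have modulus at most one. By (2),
$$\mathbb E\sup_Q|F_t|\le(2n\|t\|)^d\big((T_0/\|t\|)^{s/2}+\vartheta^{m/2}\big).$$
We integrate in $t$, using $|\hat g|\le1$ and $s/2\ge4d$ for the first term, and the rapid decay of $\hat g$ for the second. This gives
$$n^d\,\mathbb EZ\le C\Big((nT)^{2d}(T_0/T)^{s/2}+(n/h)^{2d}\vartheta^{m/2}\Big).$$
Since $\eta(s/2-2d)=2d$, the first term in the bracket equals $n^{-2d}$. By the choice of $m$, the second is at most $(h/n)^d$. Hence $n^d\,\mathbb EZ\le C/n$.

Sum (4) over $0\le j<n$ and apply Lemma 4. We obtain $\mathbb EJ\le\Lambda(CnT)+C$. Finally, $nT\le(n^2T_0)^{1+\eta}$. ∎

### 11.2 Proof of Lemma 9

**A reduction for both rules.** We can write $t^\top b_\sigma=\sum_ju_j^\sigma y_j$, where $j$ runs over all $Gm$ points and the coefficients $u_j^\sigma$ depend only on the inputs. A point that $\sigma$ does not use has coefficient zero.

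Given the inputs, the labels are independent. Expanding the square in (2) and using Assumption 1, we get
$$\mathbb E\big|\operatorname{avg}_\sigma c_\sigma e^{it^\top b_\sigma}\big|^2\le\operatorname{avg}_{\sigma,\sigma'}\mathbb E\prod_j\psi\big(u_j^\sigma-u_j^{\sigma'}\big).\tag{5}$$

**Averaging over the second selection.** Fix $\sigma$, and let $x_1,\dots,x_m$ be the inputs that it selects. Put $t_0=t$ and $t_k=A_kt_{k-1}$. The coefficient of the $k$-th selected label is $u_k=\gamma x_k^\top t_{k-1}$.

Independently for each $k$, a uniform $\sigma'$ omits this point with probability $1-1/G$. Dropping all other factors, we bound (5) by
$$\mathbb E\prod_{k\le m}\theta(u_k),\qquad\theta=\frac1G+\Big(1-\frac1G\Big)\psi\le1.$$
The norms $\|t_k\|$ are nonincreasing. We split according to whether they fall below $T_0=2G\kappa/\tau$.

**The norms stay above $T_0$.** Condition on the past and suppose $\|t_{k-1}\|\ge T_0$. By the Paley–Zygmund inequality, $(x_k^\top t_{k-1})^2\ge\mu T_0^2/2$ with probability at least $1/(4K)$. In that case $\tau^2u_k^2\ge2G^2\ge8$, so $\theta(u_k)\le2/3$.

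The conditional mean of $\theta(u_k)\mathbf 1\{\|t_{k-1}\|\ge T_0\}$ is therefore at most $\vartheta=1-1/(12K)$. So the event $\|t_m\|\ge T_0$ contributes at most $\vartheta^m$.

**The norms fall below $T_0$.** We show that each contraction of $t_k$ forces a matching decrease of the product. Suppose $\|t_{k-1}\|\ge T_0$, and put $\rho=(x_k^\top t_{k-1})^2/\|t_{k-1}\|^2\in[0,1]$. Then $\tau^2u_k^2\ge G^2\rho$, so
$$\theta(u_k)\le\ell(\rho):=\frac1G+\Big(1-\frac1G\Big)(1+G^2\rho)^{-1/2}.$$
The function $\ell$ is a sum of log-convex functions, and so is log-convex. With $s=8d$, it satisfies $\ell(0)=1$ and $\ell(1)\le2/G\le(1-\gamma)^s$. Hence
$$\theta(u_k)\le(1-\gamma)^{s\rho}\le(1-\gamma\rho)^s\le\big(\|t_k\|/\|t_{k-1}\|\big)^s.$$
The last step uses $t_{k-1}^\top t_k=(1-\gamma\rho)\|t_{k-1}\|^2$.

Multiply these inequalities up to the first $k$ with $\|t_k\|<T_0$. On the event $\|t_m\|<T_0$, the product is at most $(T_0/\|t\|)^s$. This proves (2). ∎

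### 11.3 Proof of Lemma 10

**Distinct orders give distinct coefficients.** Consider one block with inputs $x_1,\dots,x_G$, two orders $\sigma\ne\sigma'$ of this block, and a fixed pair $(a,a')\ne(0,0)$ of vectors in $\mathbb R^d$. Let $a_j$ be obtained from $a$ by applying, in turn, the matrices $A_i$ of the points that precede $j$ in $\sigma$. Define $a'_j$ in the same way from $a'$ and $\sigma'$. We claim that almost surely
$$D(a,a'):=\max_j|x_j^\top(a_j-a'_j)|>0.$$

Both $a_j$ and $a'_j$ are independent of $x_j$. By Assumption 2, outside a null set, $x_j$ is not orthogonal to any nonzero vector among $a_j$, $a'_j$ and $a_j-a'_j$.

Suppose that $D=0$ outside this null set. Then $a_j=a'_j$ for all $j$, and these vectors are nonzero because the $A_i$ are invertible. We have $\|A_jv\|<\|v\|$ whenever $x_j^\top v\ne0$. So the numbers $\|a_j\|$ decrease strictly along $\sigma$, and also along $\sigma'$. This forces $\sigma=\sigma'$, which proves the claim.

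**Uniformity.** The function $D$ is positively homogeneous and 2-Lipschitz in $(a,a')$. If unit vectors $p_l\in\mathbb R^{2d}$ converge to $p$, and $\delta_l\to0$, then
$$\mathbb P(D(p_l)\le\delta_l)\le\mathbb P\big(D(p)\le\delta_l+2\|p_l-p\|\big)\to0.$$
By compactness of the sphere, there is $\delta\in(0,1]$ such that
$$\mathbb P\big(D(a,a')\le\delta\|(a,a')\|\big)\le\frac1{2\,G!}$$
for all nonzero $(a,a')$ and all $\sigma\ne\sigma'$. Set $c_G=2\,G!/(\gamma\delta)$ and $T_0=c_G/\tau$.

**Iteration over the blocks.** In (5), regard the two arrangements as independent and uniform. Reveal the blocks, together with their two orders, one at a time. Let $a,a'$ be the images of $t$ under the matrices of the earlier blocks, applied in the two respective orders.

The coefficient differences in the current block are $\gamma x_j^\top(a_j-a'_j)$. If $\|a\|\ge T_0$, the conditional mean of this block's factor in (5) is therefore at most
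$$\frac1{G!}+\frac1{2\,G!}+\psi(\gamma\delta T_0)\le\frac2{G!}=\vartheta.$$
The three terms correspond to equal orders, to small $D$, and to the remaining case.

At the start of block $b$, we have $\|a\|\ge2^{-G(b-1)}\|t\|$. So the bound applies to at least $\min\{m,\ G^{-1}\log_2(\|t\|/T_0)\}$ initial blocks, and the other factors are at most one. Since $\vartheta=2^{-Gs_G}$, this gives (2). ∎

### 11.4 Proof of Lemma 14

Fix $\eta\in(0,1)$, and set
$$k=\Big\lfloor\frac{(1-\eta)\log(1/\delta)}{|\lambda|}\Big\rfloor,\qquad r=\delta^{1-\eta/4},\qquad r'=\delta^{1-\eta/2}.$$
All limits below are as $\delta\to0$, so that $\delta/r\to0$ and $r/r'\to0$.

**Two data distributions.** Let $\mathcal V$ be the subspace of Lemma 2. Since $S\succ0$, the probability $p_0=\mathbb P(x\notin\mathcal V)$ is positive. Using independent coins, mark each point with $x\notin\mathcal V$ with probability $p=1/(kp_0)$. A point is thus marked with probability $1/k$.

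Let $\zeta$ be uniform on $[-\sqrt3\tau,\sqrt3\tau]$ and let $\xi$ be uniform on $[-1,1]$, independent of each other and of everything else. Define $P^0$ and $P^1$ by the labels
$$y^0=\zeta,\qquad y^1=\zeta+\tfrac12\,\xi\,\mathbf 1\{\text{marked}\}.$$
Both belong to $\mathcal C_\tau$. Let $X^0,X^1$ be the corresponding backward limits.

**The target is seldom small.** Let $I$ be the first marked index. Then $\mathbb P(I>k)\le e^{-1}$.

Let $\tilde x$ be an independent input conditioned to lie outside $\mathcal V$. The matrices $M_j$ and $M_j^\top$ have the same law, and $\|M_j^\top\tilde x\|$ is nonincreasing in $j$. A union bound gives
$$\mathbb P\big(I\le k,\ \|M_{I-1}x_I\|<r'\big)\le\frac1k\sum_{j\le k}\mathbb P\big(\|M_{j-1}\tilde x\|<r'\big)\le\mathbb P\big(\|M_k^\top\tilde x\|<r'\big).$$
This tends to zero, because $\|M_k^\top\tilde x\|=\delta^{1-\eta+o(1)}$ almost surely by Lemma 2.

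Given everything except $\xi_I$, the vector $X^1$ is a constant plus $\frac\gamma2\xi_IM_{I-1}x_I$. If $\|M_{I-1}x_I\|\ge r'$, the conditional probability of $\|X^1\|\le2r$ is at most $4r/(\gamma r')$. Hence
$$\mathbb P(\|X^1\|\le2r)\le e^{-1}+o(1).\tag{6}$$

**A cheap simulator is too often small.** Suppose that a simulator has accuracy $\varepsilon$ on $\mathcal C_\tau$, and cost $\mathbb EN\le(1-\eta)k$ under $P^0$. Run it on both streams with the same private randomness, and call the outputs $Y^0$ and $Y^1$.

Let $N'$ count the inputs outside $\mathcal V$ that the $P^0$-run reads. Wald's identity [22] gives $\mathbb EN'=p_0\,\mathbb EN\le(1-\eta)/p$. The marking coins are independent of this run, and the two runs agree if it reads no marked point. By Jensen's inequality,
$$\mathbb P(Y^0=Y^1)\ge\mathbb E(1-p)^{N'}\ge(1-p)^{(1-\eta)/p}=e^{-(1-\eta)}-o(1).$$

By Lemma 1, $\|Y^0\|_2\le\varepsilon+\kappa\tau=o(r)$. Therefore $\mathbb P(\|Y^1\|\le r)\ge e^{-(1-\eta)}-o(1)$. An optimal coupling of $Y^1$ and $X^1$ now gives
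$$\mathbb P(\|X^1\|\le2r)\ge e^{-(1-\eta)}-o(1)-\varepsilon^2/r^2.$$
This contradicts (6) for small $\delta$. So $N^*(\varepsilon,\tau)\ge(1-\eta)k$, and $\eta$ was arbitrary. ∎

### 11.5 Proof of Theorem 13

**The target.** Given the inputs, $X\sim\mathcal N(w_*,\tau^2V)$, where
$$V=\lim_jV_j,\qquad V_j=\gamma^2\sum_{k\le j}M_{k-1}x_kx_k^\top M_{k-1}^\top.$$
We have the identity
$$M_{k-1}M_{k-1}^\top-M_kM_k^\top=\gamma(2-\gamma\|x_k\|^2)\,M_{k-1}x_kx_k^\top M_{k-1}^\top.$$
It shows that, in the semidefinite order,
$$V_j^-:=V_j+\frac\gamma2M_jM_j^\top\ \uparrow\ V,\qquad V_j^+:=V_j+\frac\gamma{2-\gamma}M_jM_j^\top\ \downarrow\ V.\tag{7}$$
In particular, $\frac\gamma2I\preceq V\preceq\frac\gamma{2-\gamma}I$.

**The simulator.** Put $\eta=\sqrt{d\gamma}\le1/2$ and $a=2/((1-\eta)\gamma)$. Read data until the Gram matrix $H=\sum_kx_kx_k^\top$ satisfies $H\succeq aI$. This time $N_1$ depends only on the inputs, and $N_1\ge\operatorname{tr}H\ge4d\ge2d+2$.

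Given the inputs, the least-squares estimate $\hat w$ has law $\mathcal N(w_*,\tau^2H^{-1})$. Express the residual vector in an orthonormal basis of the orthogonal complement of the design's column space, chosen from the inputs alone. Its $N_1-d$ coordinates are i.i.d. $\mathcal N(0,\tau^2)$ and independent of $\hat w$. Let $R$ be the norm of the first $d+2$ of them.

Define $V$ and $V_j^\pm$ from the subsequent inputs, and put $\Sigma=V-H^{-1}$ and $\Sigma_j^\pm=V_j^\pm-H^{-1}$. Then $\Sigma_j^-\succeq\frac{\eta\gamma}2I$. Let $\mathcal E(\Sigma)$ be the image of the unit ball under $\Sigma^{1/2}$. By (7), Lemma 4 applies to
$$q_j=\frac{\mathbf 1_{\mathcal E(\Sigma_j^-)}}{\operatorname{vol}\mathcal E(\Sigma_j^+)}.$$
It returns a point $v$ that is uniform on $\mathcal E(\Sigma)$. Output $\hat w+Rv$.

The first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform on the unit ball. So, given all inputs, $Rv\sim\mathcal N(0,\tau^2\Sigma)$, independently of $\hat w$. The output is conditionally $\mathcal N(w_*,\tau^2V)$, and its law is exactly $\pi_\gamma$.

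**Its cost.** We have $\Sigma_j^+-\Sigma_j^-\preceq\frac{\gamma^2}3M_jM_j^\top$. Also, $1-\det(I+B)^{-1/2}\le\frac12\operatorname{tr}B$ for $B\succeq0$. Hence
$$1-\int q_j=1-\Big(\frac{\det\Sigma_j^-}{\det\Sigma_j^+}\Big)^{1/2}\le\frac\gamma{3\eta}\|M_j\|_F^2.$$
Lemmas 1 and 4 give $\mathbb EJ\le\eta\kappa/3$.

For $N_1$, we use the potential $\varphi(H)=-\eta^{-1}\log\operatorname{tr}e^{-\eta H}$, as in [19]. Combine the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices [4] with
$$e^{-\eta xx^\top}\preceq I-(1-e^{-\eta})xx^\top.$$
It follows that each new input increases $\varphi$ by at least $(1-e^{-\eta})\mu/\eta\ge(1-\eta/2)\mu$ in conditional mean.

Moreover, $\varphi(0)=-\eta^{-1}\log d$, and $\varphi(H)\le\lambda_{\min}(H)\le a+1$ up to time $N_1$. Optional stopping gives
$$\mathbb EN_1\le\frac{a+1+\eta^{-1}\log d}{(1-\eta/2)\mu}\le\frac{2+6\eta}{1-\eta/2}\,\kappa\le\Big(2+\frac{28}3\eta\Big)\kappa.$$
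Adding $\mathbb EJ$ proves (a).

**The lower bound.** Let $e$ be a unit eigenvector of $S$ with eigenvalue $\mu$. By (7), $\operatorname{Var}(e^\top X)\le b^2$, where $b^2=\gamma\tau^2/(2-\gamma)$. Put $\omega=(\varepsilon/b)^{1/3}$. We may assume $\omega\le1/2$, since otherwise the claimed bound is negative.

Let $\nu_0,\nu_1$ be the laws of the $e$-coordinate of the output for $w_*=0$ and $w_*=\omega be$. Their means differ by some $\Delta\ge\omega b(1-2\omega^2)$, and their variances are at most $b^2(1+\omega^3)^2$.

Let $\bar N$ be the larger of the two costs, which we may assume finite. One data point has Kullback–Leibler divergence $\omega^2b^2\mu/(2\tau^2)$ in either direction. By Wald's identity and data processing,
$$\frac{\bar N\omega^2b^2\mu}{\tau^2}\ge\mathrm{KL}(\nu_0\|\nu_1)+\mathrm{KL}(\nu_1\|\nu_0)\ge2\int\frac{(d\nu_0-d\nu_1)^2}{d\nu_0+d\nu_1}\ge\frac{\Delta^2}{b^2(1+\omega^3)^2+\Delta^2/4}.$$
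The second inequality uses $(u-u')\log(u/u')\ge2(u-u')^2/(u+u')$. The third is Cauchy–Schwarz applied to $\Delta=\int(u-c)\,d(\nu_1-\nu_0)(u)$, where $c$ is the midpoint of the two means.

The right side increases with $\Delta$, and $\tau^2/(b^2\mu)=(2-\gamma)\kappa$. Therefore
$$\bar N\ge(2-\gamma)\kappa\,\frac{(1-2\omega^2)^2}{(1+\omega^3)^2+\omega^2/4}\ge(2-\gamma)\kappa(1-6\omega^2).$$
Since $6\omega^2\le8(\varepsilon^2/(\gamma\tau^2))^{1/3}$, this proves (b). ∎
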